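# Online MDP with Inexact Transition Prototypes: The Exact Cost of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an online Markov Decision Process (MDP) in which each of $L$ layers comes with $K$ candidate transition kernels, or prototypes, none of which has to be correct. Let $\eta$ be the error of the best combination of prototypes. We determine which regret bounds of the form $a\eta T+\sqrt{GT}$ can hold regardless of the numbers of states and actions. The answer is given by error-correcting codes. The factor $a=1+\alpha$ is attainable precisely when $G$ reaches the size of the largest weighted code with agreement $1/\alpha$, up to an arbitrarily small change in $\alpha$ and a factor in $G$ that is polynomial in $L$ and logarithms. For many prototypes and $T=K^\tau$ episodes, with non-integer $1<\tau<L+1$, the minimax regret per episode tends to exactly $(1+L/\lfloor\tau\rfloor)\eta$. For polynomial $G$, the optimal factor is $\Theta(\min\{L,\sqrt{KL}\})$, and we attain it in polynomial time without knowing $\eta$.

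## 1 Introduction

MDPs used in practice are rarely learned from nothing. A hospital or a retailer often holds several fitted models for each stage of its process and must decide how to combine them while it operates. Sun, Qi, and Shen (2024) formalized this task as an online MDP with transition prototypes. Every layer has a finite list of candidate kernels, and the learner discards candidates as data arrive.

Their formulation requires one prototype in every layer to be exactly right. Prototypes fitted to offline data will not be, and Sun et al. note that a short list may miss the true kernel. A learner who is told the best combination of prototypes loses at most $2\eta$ per episode, where $\eta$ is the error of that combination. A learner who ignores the prototypes needs a number of episodes that grows with the state space. This work asks what lies between: by what factor must $\eta$ be amplified when the best of the $K^L$ combinations has to be found online?

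The difficulty is that a combination can fail badly while each of its layers is only slightly wrong. The best combination is allowed such small errors too. One failure therefore rules out only the combinations that share many layers with the failed one. Combinations that share few layers have to be tried separately, and a set of such combinations is a code. We show that this is the only obstacle. Our contributions are as follows.

1. We characterize the trade-off between amplification and learning speed by a single number $N_\alpha$, the size of the largest weighted code. A randomized elimination algorithm has amplification arbitrarily close to $1+\alpha$ and statistical regret about $\sqrt{N_\alpha T}$ (Theorem 1). No algorithm has smaller amplification together with substantially smaller statistical regret (Theorem 2).
2. We evaluate the trade-off. For large $K$ it is a staircase with exact constants: $K^p$ episodes buy the factor $1+L/p$, and nothing improves until $K^{p+1}$ (Theorem 3). For polynomial learners the factor is $\Theta(\min\{L,\sqrt{KL}\})$, so two prototypes per layer already force $\sqrt L$ (Corollary 1).
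3. We give a polynomial-time algorithm that attains this factor up to a constant, with $\sqrt T$ statistical regret (Theorem 4).

Neither algorithm knows $\eta$, and neither needs the structural assumption of Sun et al.

## 2 Related Work

Planning with several candidate MDPs is studied by Ahmed et al. (2017) and Steimle, Kaufman, and Denton (2021). Sun, Qi, and Shen (2024) consider the online problem with $\eta=0$. Tabular algorithms need no prototypes (Azar, Osband, and Munos 2017) and can use unreliable advice (Golowich and Moitra 2022), but their worst-case regret grows with the state space.

With $d$ linear features, polynomial learners amplify misspecification by about $\sqrt d$, and this is necessary (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). Those lower bounds hide a good action among nearly orthogonal vectors, an idea we reuse with codewords. Modi et al. (2020) obtain a $\sqrt d$ factor for linear combinations of models, and Maran and Szepesvári (2026) sharpen the factors for kernel bandits. The closest results concern sparsity. Dong and Yang (2023) reduce the factor for sparse bandits. Du, Yang, and Wang (2024) show that a factor of the order of the horizon is attainable, and nearly unavoidable, for approximately sparse $Q$-functions. These results give orders of magnitude for other classes. They do not determine the optimal constant or its trade-off with the number of episodes for prototypes. Exact constants are known for non-interactive hypothesis selection (Yatracos 1985; Bousquet, Kane, and Moran 2019).

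Several of our tools are borrowed. Attributing a shortfall in value to individual layers comes from Jiang et al. (2017) and Sun et al. (2019). Relating query complexity to a combinatorial parameter by shrinking a version space goes back to Hegedűs (1995). Our estimates of $N_\alpha$ adapt arguments of Gilbert (1952), Kautz and Singleton (1964), Erdős, Frankl, and Füredi (1985), Nisan and Wigderson (1994), and Alon (2009). The efficient algorithm uses analytic-center cuts (Goffin, Luo, and Ye 1996), the optimality condition of Kiefer and Wolfowitz (1960), and the test sets of Yatracos (1985).

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**Loop-free MDP.** The finite state space has layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_L$, and $\mathcal A$ is a finite action set. At step $l=0,\dots,L-1$ the learner picks $a_l$, forming the pair $x_l=(s_l,a_l)$. It receives $r(x_l)$ and moves to $s_{l+1}\sim P_0(\cdot\mid x_l)$. It then receives a terminal reward $r(s_L)$. Thus $L$ counts the uncertain transitions.

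Rewards are known and nonnegative, and they sum to at most $1$ along every sequence through the layers. Value functions under any kernel therefore lie in $[0,1]$. The true kernel $P_0$ is arbitrary and unknown.

We write $\mathbb E^\pi$ for expectation under $\pi$ and $P_0$, $V(\pi)$ for the expected total reward, and $V^*=\max_\pi V(\pi)$. Also, $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$. The regret over $T$ episodes is
$$Reg=\sum_{t=1}^T\big(V^*-V(\pi_t)\big).$$

**Transition prototypes.** Each layer has $K\ge2$ known prototypes, and $P^k(x)$ is the next-state distribution of prototype $k$ at the pair $x$. A *model* is a word $z\in[K]^L$, whose kernel $P^z$ uses prototype $z_l$ in layer $l$. Let $f_z$ be its optimal value function, $\pi_z$ a deterministic optimal policy, and $v_z=f_z(s_0)$. With $\mathrm{TV}$ denoting total variation distance, define
$$e_l(\pi,k)=\mathbb E^\pi\big[\mathrm{TV}(P^k(x_l),P_0(x_l))\big],\qquad \eta(z)=\max_\pi\sum_{l}e_l(\pi,z_l),\qquad \eta=\min_z\eta(z).$$
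This is the occupancy-weighted error that also drives the analysis of Sun et al. It counts an error only as often as a policy can encounter it.

In a guarantee $Reg\le a\eta T+\sqrt{GT}$, we call $a$ the *amplification*. Neither $a$ nor $G$ may depend on $|\mathcal S|$ or $|\mathcal A|$. The notation $\tilde O$ hides polylogarithmic factors in $K,L,T,1/\gamma,1/\delta$, where $\gamma$ is a slack parameter and $\delta$ is the failure probability.

### 3.2 Preliminaries

**Witnessed errors.** Running $\pi_z$ reveals the variables $X_l=P^zf_z(x_l)-f_z(s_{l+1})\in[-1,1]$. Let $w_z(l)=\mathbb E^{\pi_z}[X_l]$.

**Lemma 1.** *For every model $z$,*
$$\sum_lw_z(l)=v_z-V(\pi_z),\qquad w_z(l)\le e_l(\pi_z,z_l),\qquad v_z\ge V^*-\eta(z).$$

Our algorithms compete with the benchmark
$$B_\lambda=\max_z\{v_z-\lambda\eta(z)\}\ \ge\ V^*-(1+\lambda)\eta. \tag{1}$$

**Weighted codes.** Let $\mathrm{Agr}(z,z')=\{l:z_l=z'_l\}$. For a vector $\omega$ on the layers, write $\omega(I)=\sum_{l\in I}\omega(l)$. For $\alpha>0$, an *$\alpha$-code* is a list of models $z^1,\dots,z^n$ with probability vectors $\omega_1,\dots,\omega_n$ such that
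$$\omega_i\big(\mathrm{Agr}(z^i,z^j)\big)\le1/\alpha\qquad\text{for all }i\ne j.$$
Let $N_\alpha$ be the largest possible $n$. It depends only on $K,L,\alpha$ and is nonincreasing in $\alpha$. It is infinite for $\alpha\le1$, since words may then repeat. With uniform weights, an $\alpha$-code is an ordinary code of relative distance at least $1-1/\alpha$.

## 4 The RME Algorithm

The algorithm searches for the largest value that it can certify. Each phase sets a target $\theta$ and calls a search routine. The routine either accepts a policy whose value is nearly $\theta$, or establishes that the benchmark is not much above $\theta$.

**Algorithm 1: Target search** (halted after $T$ episodes)

1. Set $\underline v=0$ and $\overline v=1$, and let $\hat\pi$ be any policy.
2. While $\overline v-\underline v>1/T$:
   - Set $\Delta=(\overline v-\underline v)/4$ and $\theta=\underline v+2\Delta$, and call the search routine.
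   - If it accepts $\pi$, set $\hat\pi=\pi$ and $\underline v=\theta-\Delta$. Otherwise set $\overline v=\theta+\Delta$.
3. Play $\hat\pi$ in all remaining episodes.

A *probe* runs one policy for consecutive episodes and keeps running averages of those episodes only. Set
$$\iota=\ln(8K^2LT^2/\delta),\qquad \beta_n=\sqrt{2\iota/n}.$$
Let $\mathcal E$ be the event that, within the $T$ episodes, every such average of $n$ samples is within $\beta_n$ of its mean. Each probe in this paper keeps at most $2K^2L$ averages of variables in $[-1,1]$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Algorithm 2: Random Model Elimination (RME)**, with $\alpha>1$ and $\gamma\in(0,1]$

For each integer $j\ge0$ with $(1+\gamma)^j\Delta\le1$:

1. Set $\mathcal U=\{z:(1+\gamma)^j\Delta\le v_z-\theta<(1+\gamma)^{j+1}\Delta\}$.
2. While $\mathcal U\neq\emptyset$, draw $z$ uniformly from $\mathcal U$ and probe $\pi_z$. After its $n$-th episode, let $\bar w(l)$ be the average of $X_l$, and let $\hat w(l)=(\bar w(l)-\beta_n)_+$.
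   - If $\|\hat w\|_1\ge v_z-\theta$, end the probe. Remove from $\mathcal U$ every $z'$ with $\hat w(\mathrm{Agr}(z,z'))>\|\hat w\|_1/\alpha$.
   - Otherwise, if $\sum_l(\bar w(l)+\beta_n)\le v_z-\theta+\Delta$, accept $\pi_z$ and return.

If the loop finishes, return without accepting.

A model is thus removed when it shares more than a $1/\alpha$ fraction of the witnessed error of a failed model. This rule is scale-free, so $\eta$ is not needed. The random draw matters as well. An optimistic choice would show only that later models escape earlier tests. The random draw lets us use a code condition that holds in both directions, which is what the lower bound requires.

We analyze a search routine through four properties with parameters $(\lambda,\Gamma,M)$.

- **(S1)** Every accepted policy has $V(\pi)\ge\theta-\Delta$.
- **(S2)** If the routine returns without accepting, then $B_\lambda\le\theta+\Delta$.
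- **(S3)** A probe of $\pi$ ends no later than the first $n$ with $\Gamma\beta_n<h(\pi)$, where $h(\pi)=\max\{\Delta,\theta-V(\pi)\}$.
- **(S4)** At most $M$ probes are started in total.

**Lemma 2.** *On $\mathcal E$, RME satisfies (S1)–(S3) with $\lambda=(1+\gamma)\alpha$ and $\Gamma=2L$.*

All proofs are in the appendix.

## 5 Theoretical Results

We first bound the regret, then give a finite-sample guarantee and the matching lower bound, and finally compute the resulting amplification factors.

### 5.1 Analysis of Regret

The main step is to count probes. If random probes removed few models, the removal relation would be a sparse graph. Such a graph has a large independent set, and an independent set is a code.

**Lemma 3.** *With probability at least $1-\delta/2$, RME satisfies (S4) with $M=\tilde O(LN_\alpha/\gamma)$.*

The next lemma turns this count into regret. It uses the fact that poor policies are abandoned quickly.

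**Lemma 4.** *If (S1)–(S4) hold with $\Gamma\ge1$, then Algorithm 1 has*
$$Reg\le T(V^*-B_\lambda)+6\Gamma\sqrt{\iota MT}+1.$$

Combining Lemmas 2–4 with (1) gives the upper bound.

**Theorem 1.** *For every true kernel, with probability at least $1-\delta$, Algorithm 1 with RME satisfies*
$$Reg\le\big(1+(1+\gamma)\alpha\big)\,\eta T+\tilde O\Big(\sqrt{L^3N_\alpha T/\gamma}\Big).$$

### 5.2 Finite-Sample Guarantee

The algorithm also reports a lower bound on its own policy, valid however wrong the prototypes are.

**Proposition 1.** *Under the conditions of Lemma 4, $V(\hat\pi)\ge\underline v$ at all times. For $\epsilon\ge1/T$, the phases with $\overline v-\underline v>\epsilon$ use at most $64\Gamma^2\iota M/\epsilon^2$ episodes. After them, $V(\hat\pi)\ge V^*-(1+\lambda)\eta-\epsilon$.*

For RME, this takes $\tilde O(L^3N_\alpha/(\gamma\epsilon^2))$ episodes.

### 5.3 A Matching Lower Bound

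Conversely, every code yields a hard MDP with no loss in the constant.

**Theorem 2.** *Let $\alpha,\eta_0>0$ with $\Delta_0:=(1+\alpha)\eta_0\le1/4$, and let $2\le n\le N_\alpha$ be an integer.*

*(a) There is a problem with $n$ actions, $O(nL)$ states and $K$ prototypes per layer with the following property. For every algorithm, some true kernel with $\eta\le\eta_0$ gives*
$$\mathbb E[Reg]\ge(1+\alpha)\,\eta_0T\Big(1-\frac1n-2\Delta_0\sqrt{T/n}\Big).$$

*(b) Let $\gamma\in(0,1)$ and $G\ge1$. Suppose an algorithm guarantees $\mathbb E[Reg]\le(1-\gamma)(1+\alpha)\eta T+\sqrt{GT}$ on all problems with the given $K,L,T$. Then*
$$G\ge\gamma^4\min\{N_\alpha,T\}/256.$$

The lower bound allows the algorithm to know $\eta_0$ and to use unlimited computation. Together, Theorems 1 and 2 identify $N_\alpha$ as the price of amplification $1+\alpha$ for every $K$ and $L$.

### 5.4 Explicit Amplification Factors

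It remains to estimate $N_\alpha$. For an integer $p\ge1$, write
$$\mu_p=\min\{L/p,\ \sqrt{KL/p}\}.$$

**Proposition 2.**

*(a) If $p\le L$ and $\alpha>L/p$, then $N_\alpha\le\binom LpK^p$. If $K>2L$, then $N_{L/p}\ge((K-1)/2)^{p+1}$.*

*(b) We have $N_{2\mu_1}\le2KL$. If $KL\ge32$, then $N_{\mu_1/(6p)}\ge(\sqrt{KL}/6)^{p+1}$.*

*(c) For $\alpha>1$ and $\phi=\min\{L/\alpha,KL/\alpha^2\}$,*
$$\phi/64\le\ln N_\alpha\le22(1+\phi)\ln(KL).$$

Part (a) determines the minimax regret, including its constant, when prototypes are numerous.

**Theorem 3 (Staircase).** *Fix $L$, a non-integer $\tau>1$, and $0<\eta_0\le1/(4L+4)$. Let $T=\lceil K^\tau\rceil$. Then*
$$\lim_{K\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\text{problems with }\eta\le\eta_0}\frac{\mathbb E[Reg]}{T}=\Big(1+\frac{L}{\min\{\lfloor\tau\rfloor,L\}}\Big)\eta_0 .$$

In particular, the factor $2$ of a learner who is told the best model requires essentially as many episodes as there are models. Part (b) settles the polynomial regime.

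**Corollary 1.** *Amplification $1+4\min\{L,\sqrt{KL}\}$ is attainable with $G=\tilde O(KL^4)$. Conversely, fix an integer $D\ge1$, let $KL$ be large enough in terms of $D$, and let $T\ge(KL)^{D+1}$. Then no algorithm with $G\le(KL)^D$ has amplification at most $\min\{L,\sqrt{KL}\}/(24D)$.*

This quantifies the trade-off in the number of prototypes raised by Sun et al. Adding prototypes can lower $\eta$, but it raises the amplification from $\sqrt L$ to $L$. The increase stops at $K\approx L$. Part (c) covers all remaining regimes, up to a logarithmic factor in $\ln G$.

## 6 Extension to a Polynomial-Time Algorithm

RME enumerates $K^L$ models. We now replace it with a routine that needs only backward induction and linear programming. Fix $p\in\{1,\dots,L\}$ and set $\Lambda=5\mu_p$.

**Mixtures and patterns.** Consider arrays indexed by pairs $(l,k)$. Let $\mathcal Y_0$ be the set of arrays whose rows are probability vectors, and identify each model with its $0/1$ array. A point $y\in\mathcal Y_0$ defines the kernel $P^y(x)=\sum_ky(l,k)P^k(x)$ in layer $l$.

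A *pattern* is a $0/1$ array with a single one in each of $p$ rows and zeros elsewhere. It is a *pattern of $z$* if it is entrywise at most $z$.

Given $\kappa>0$, let $\Phi(y)=\sum_{l,k}\ln(y(l,k)+\kappa)$. A *center* of a polytope $\mathcal Y\subseteq\mathcal Y_0$ is a point $y\in\mathcal Y$ with
$$\langle\nabla\Phi(y),y'-y\rangle\le1/10\qquad\text{for all }y'\in\mathcal Y. \tag{2}$$

**Optimistic planning.** Fix a center $y$. For a pattern $c$, or for $c\in\mathcal Y_0$, define
$$u_c(x)=\sum_kc(l,k)\,\mathrm{TV}(P^k(x),P^y(x)),$$
$$g_c(s)=\max_a\min\big\{\Lambda+1,\ r(s,a)+\Lambda u_c(s,a)+P^yg_c(s,a)\big\},$$
with $g_c=r$ on the last layer. Let $\pi_c$ be a deterministic maximizing policy.

**Testing.** A probe of $\pi_c$ uses the functions
$$\chi_0(x,s')=\frac{g_c(s')}{\Lambda+1},\qquad \chi_j(x,s')=\mathbf 1\{P^j(s'\mid x)>P^y(s'\mid x)\}\quad(j\in[K]).$$
Define
$$w(l,k)=\max_{0\le j\le K}\Big|\mathbb E^{\pi_c}\Big[\sum_{s'}P^k(s'\mid x_l)\chi_j(x_l,s')-\chi_j(x_l,s_{l+1})\Big]\Big|.$$
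To obtain $\hat w$, replace the expectations by running averages, subtract $\beta_n$ from the maximum, and take the positive part. Then $\hat w\le1$, and on $\mathcal E$,
$$w(l,k)-2\beta_n\le\hat w(l,k)\le w(l,k)\le e_l(\pi_c,k). \tag{3}$$

**Algorithm 3: Analytic-Center Elimination (ACE)**

For each $\sigma\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $\sigma\le1$:

1. Set $\zeta=\sigma/(32\Lambda)$, $\kappa=\zeta/(KL)$ and $\mathcal Y=\mathcal Y_0$. Let $\mathcal C$ be the set of all patterns, and compute a center $y$.
2. While $\mathcal Y\ne\emptyset$ and some $c\in\mathcal C\cup\{y\}$ has $g_c(s_0)\ge\theta+\sigma$, probe $\pi_c$. End the probe as soon as one of the following applies, using the first that does.
   - *Accept:* the average total reward minus $\beta_n$ is at least $\theta-\Delta$. Accept $\pi_c$ and return.
   - *Cut:* $\langle y,\hat w\rangle>4\zeta$. Add the constraint $\langle y',\hat w\rangle\le\zeta$ to $\mathcal Y$. If $\mathcal Y$ is still nonempty, compute a new center.
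   - *Delete:* $c\in\mathcal C$ and $\langle c,\hat w\rangle>\zeta$. Remove $c$ from $\mathcal C$.

If the loop finishes, return without accepting.

The key fact is that at most $(KL)^p+1$ planning problems are optimistic for all surviving models at once.

**Lemma 5.** *If $z\in\mathcal Y$ and every pattern of $z$ is in $\mathcal C$, then $g_c(s_0)\ge v_z$ for some $c\in\mathcal C\cup\{y\}$.*

**Lemma 6.** *On $\mathcal E$, ACE satisfies (S1)–(S4) with $\lambda=64\Lambda$, $\Gamma=16\Lambda L$ and $M=\tilde O((KL)^p)$.*

Lemma 4 and (1) now give the following result. Its running time is verified in Appendix A.

**Theorem 4.** *Algorithm 1 with ACE runs in time polynomial in $|\mathcal S|,|\mathcal A|,(KL)^p$ and $T$. For every true kernel, with probability at least $1-\delta$,*
$$Reg\le(1+320\mu_p)\,\eta T+\tilde O\Big(\mu_pL\sqrt{(KL)^pT}\Big).$$

For $p=1$, this is a polynomial-time algorithm with the optimal order of amplification from Corollary 1. For larger $p$, it follows the staircase of Theorem 3 up to a constant factor.

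## 7 Conclusion

We determined how much the error of inexact prototypes must be amplified in an online MDP. The trade-off with learning speed is governed by the size of weighted codes. It has exact constants when prototypes are numerous, and its polynomial regime can be reached efficiently.

Some gaps remain. The exact constants are attained only by an exponential-time algorithm. We have not optimized the powers of $L$ in $G$, and Proposition 2(c) leaves a logarithmic gap. It would also be useful to obtain a characterization for each individual list of prototypes, rather than for the worst list of a given size.

## A Additional Analysis of the Algorithms

**Number of phases.** Each phase multiplies $\overline v-\underline v$ by $3/4$. There are therefore $O(\ln(2T))$ phases, and each has $\Delta>1/(4T)$.

**Computational complexity of ACE.** Each $g_c$ takes one backward induction, and there are at most $(KL)^p$ patterns. To find a center, we use the following result of Jaggi (2013, Theorem 2). For a concave function with $H$-Lipschitz gradient on a compact convex set of diameter $R$, the Frank–Wolfe method reaches a point with $\max_{y'}\langle\nabla\Phi(y),y'-y\rangle\le\epsilon$ within $O(1+HR^2/\epsilon)$ linear optimizations.

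Here $H=\kappa^{-2}$, $R^2\le2L$ and $\epsilon=1/10$, and $1/\kappa$ is polynomial in $K,L,T$. Testing whether $\mathcal Y$ is empty is a linear program. There are at most $T$ probes, so the total time is polynomial.

## B Additional Proofs

### B.1 Proof of Lemma 1

Let $\pi$ be deterministic and let $f$ be its value function under $P^z$. Along a trajectory of $\pi$ we have $P^zf(x_l)=f(s_l)-r(x_l)$, and $f(s_L)=r(s_L)$. Telescoping gives
$$f(s_0)-V(\pi)=\sum_l\mathbb E^\pi\big[(P^z-P_0)f(x_l)\big].$$
Since $f\in[0,1]$, term $l$ has absolute value at most $e_l(\pi,z_l)$. Taking $\pi=\pi_z$ proves the first two claims. Taking a true optimal policy gives $v_z\ge f(s_0)\ge V^*-\eta(z)$. ∎

### B.2 Proof of Lemma 2

*(S1).* At acceptance,
$$v_z-V(\pi_z)=\sum_lw_z(l)\le\sum_l(\bar w(l)+\beta_n)\le v_z-\theta+\Delta.$$

*(S2).* On $\mathcal E$, Lemma 1 gives $\hat w(l)\le e_l(\pi_z,z_l)$. If the probe of $z$ removes $z'$, then
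$$\eta(z')\ge\sum_{l\in\mathrm{Agr}(z,z')}e_l(\pi_z,z_l)>\frac{\|\hat w\|_1}{\alpha}\ge\frac{v_z-\theta}{\alpha}\ge\frac{v_{z'}-\theta}{(1+\gamma)\alpha}.$$
The last step holds because $z$ and $z'$ belong to the same set $\mathcal U$. Hence $v_{z'}-\lambda\eta(z')<\theta$. If nothing is accepted, every model is either removed or has $v_z<\theta+\Delta$. Thus $B_\lambda\le\theta+\Delta$.

*(S3).* We always have $\sum_l(\bar w(l)+\beta_n)\le\|\hat w\|_1+2L\beta_n$. If $2L\beta_n<\Delta$, one of the two stopping conditions therefore holds. If instead $2L\beta_n<\theta-V(\pi_z)$, then
$$\|\hat w\|_1\ge\sum_l(w_z(l)-2\beta_n)=v_z-V(\pi_z)-2L\beta_n>v_z-\theta,$$
and the probe ends. ∎

### B.3 Proof of Lemma 3

Fix a phase and an index $j$, and condition on the past. We may ignore the halt at episode $T$, since it only reduces the number of probes. Every probe ends once $2L\beta_n<\Delta$.

A model that fails removes itself, because $\alpha>1$. So no model is probed twice in this loop. We may therefore draw in advance, independently for every $z\in\mathcal U$, the episodes that its probe would see. Condition on these draws. Each $z$ now has a fixed outcome, which is either acceptance or a nonzero vector $\hat w_z$.

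Draw an arc $z\to z'$ if the probe of $z$ accepts or removes $z'$. Every vertex has a loop. Consider a set of at least two vertices with no arc between distinct members. None of its members accepts, and the pairs $(z,\hat w_z/\|\hat w_z\|_1)$ form an $\alpha$-code. Every induced subgraph thus has independence number at most $N_\alpha$.

Turán's theorem states that a graph with $m$ vertices and independence number at most $N$ has at least $m(m/N-1)/2$ edges. If the current $\mathcal U$ has $m$ elements, it therefore contains at least $m^2/(2N_\alpha)$ arcs, counting loops.

Regard an acceptance as emptying $\mathcal U$. A uniform draw then removes an expected fraction of at least $1/(2N_\alpha)$ of the survivors. The probability that $\mathcal U$ is nonempty after $k$ probes is at most $K^Le^{-k/(2N_\alpha)}$.

There are at most $J=O(\ln^2(2T)/\gamma)$ pairs of a phase and an index $j$. Taking $k=\lceil2N_\alpha\ln(2JK^L/\delta)\rceil$ and a union bound gives $M=Jk$. ∎

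### B.4 Proof of Lemma 4 and Proposition 1

By (S1) and (S2), the inequalities $V(\hat\pi)\ge\underline v$ and $B_\lambda\le\overline v$ hold throughout. Consider a probe of $\pi$ that uses $n$ episodes, possibly cut short by the horizon. Then
$$B_\lambda-V(\pi)\le\theta+2\Delta-V(\pi)\le3h(\pi).$$
If $n\ge2$, the probe did not end at $n-1$, so (S3) gives
$$h(\pi)\le\Gamma\beta_{n-1}\le2\Gamma\sqrt{\iota/n}. \tag{4}$$
The final bound in (4) also holds for $n=1$, since $h(\pi)\le1$.

The probe therefore loses at most $6\Gamma\sqrt{\iota n}$ relative to $B_\lambda$. By Cauchy–Schwarz, all probes together lose at most $6\Gamma\sqrt{\iota MT}$. Step 3 of Algorithm 1 loses at most $1/T$ per episode. This proves Lemma 4.

If $\overline v-\underline v>\epsilon$, then $h(\pi)\ge\Delta>\epsilon/4$, and (4) gives $n\le64\Gamma^2\iota/\epsilon^2$. Once $\overline v-\underline v\le\epsilon$, we have $V(\hat\pi)\ge B_\lambda-\epsilon$. With (1), this proves Proposition 1. ∎

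### B.5 Proof of Theorem 2

**Construction.** Take an $\alpha$-code $(z^i,\omega_i)_{i\le n}$. Each layer $l\ge1$ has a good state and a bad state. Under every kernel, good leads to good and bad leads to bad. The only reward is $1$, at the final good state.

At $s_0$, action $i$ selects *track* $i$, which has one private state in each of the layers $1,\dots,L-1$. Later actions have no effect. At step $l$, including $l=0$, track $i$ is exited with probability
$$\xi_{i,l}=\omega_i(l)\Big/\sum_{l'\ge l}\omega_i(l'),$$
where $0/0=1$. Otherwise the process moves to the track's next state. The exit thus occurs at step $l$ with probability $\omega_i(l)$, under every kernel.

An exit leads to the good or the bad state. The probability of the good state is

- $\frac12+\alpha\eta_0\mathbf 1\{k=z^i_l\}$ under prototype $k$ of layer $l$;
- $\frac12+\Delta_0\mathbf 1\{i=j\}$ under the candidate true kernel $Q_j$, for $j\in[n]$.

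**Misspecification.** Compare $Q_j$ with the model $z^j$. On track $j$, the total error is $\sum_l\omega_j(l)(\Delta_0-\alpha\eta_0)=\eta_0$. On a track $i\ne j$, it is $\alpha\eta_0\,\omega_i(\mathrm{Agr}(z^i,z^j))\le\eta_0$. Hence $\eta\le\eta_0$ under $Q_j$.

**Part (a).** The law of the exit step does not depend on $j$. What remains is an $n$-armed Bernoulli bandit, and we follow Auer et al. (2002). Let $Q_0$ have all exit outcomes fair, and let $T_j$ count the episodes on track $j$.

For $\Delta_0\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\Delta_0)\big)=-\tfrac12\ln(1-4\Delta_0^2)\le3\Delta_0^2.$$
The chain rule and Pinsker's inequality give, for each episode $t$,
$$Q_j(\text{track }j\text{ in episode }t)\le Q_0(\text{track }j\text{ in episode }t)+\Delta_0\sqrt{\tfrac32\,\mathbb E_{Q_0}T_j}.$$
By Jensen's inequality, the average of the right side over $j$ is at most $1/n+2\Delta_0\sqrt{T/n}$. Under $Q_j$, every other track loses $\Delta_0$. Summing over $t$ proves (a).

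**Part (b).** Let $n=\min\{N_\alpha,T\}$. If $n<4/\gamma$, the claim follows from $G\ge1$. Otherwise choose $\eta_0$ so that $\Delta_0=(\gamma/8)\sqrt{n/T}$. Part (a) and the assumed guarantee give
$$(1-\gamma/2)\Delta_0T\le(1-\gamma)\Delta_0T+\sqrt{GT}.$$
Thus $\sqrt G\ge\gamma^2\sqrt n/16$. ∎

### B.6 Proof of Proposition 2

**Upper bound by patterns.** Let $\alpha>L/p$. The $p$ heaviest layers of $\omega_i$ have weight at least $p/L>1/\alpha$. No other codeword can agree with $z^i$ on all of them. These layers, together with the symbols of $z^i$ on them, therefore determine $i$. Hence $N_\alpha\le\binom LpK^p$.

**Upper bound by rank.** For a code of size $n$, let $W_{ij}=\omega_i(\mathrm{Agr}(z^i,z^j))$. Its entries are inner products of vectors in $\mathbb R^{KL}$. Its entrywise $k$-th power thus has rank at most $R_k=\binom{KL+k-1}{k}$.

Every real square matrix $A$ satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$. Applied to this power, it gives $n^2\le R_k(n+n^2\alpha^{-2k})$, that is,
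$$1/n\ge1/R_k-\alpha^{-2k}. \tag{5}$$
With $k=1$ and $\alpha=2\sqrt{KL}$, we get $n\le2KL$. Together with the pattern bound for $p=1$, this proves the upper bound in (b).

For (c), the pattern bound with $p=\lfloor L/\alpha\rfloor+1$ gives $\ln N_\alpha\le(1+L/\alpha)\ln(KL)$. This suffices if $\phi=L/\alpha$, if $\alpha>L$, or if $\alpha\le4$, in which case $L/\alpha\le2\phi$.

Otherwise $4<\alpha\le L$ and $\phi=KL/\alpha^2$. Take $k=\lceil11\phi\rceil$. Then
$$R_k\le\big(e(KL/k+1)\big)^k\le(2e\alpha^2/11)^k\le(\alpha^2/2)^k.$$
Now (5) gives $n\le\alpha^{2k}$, so $\ln n\le(22\phi+2)\ln L$.

**An embedding.** Suppose $m\ge1$ and $m\lceil q/(K-1)\rceil\le L$. Form $m$ disjoint blocks of $\lceil q/(K-1)\rceil$ layers. In each block, assign to the elements of $[q]$ distinct pairs consisting of a layer and a symbol in $[K-1]$.

Map a word in $[q]^m$ to the model that uses the assigned pair in each block and the symbol $K$ in all other layers. Put uniform weight on the $m$ layers used. The weighted agreement of two such models equals the fraction of positions where the two words agree. So $N_\alpha$ is at least the size of any set of words in $[q]^m$ with pairwise agreement at most $m/\alpha$.

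**Lower bounds in (a) and (b).** For a prime $q\ge m$ and $p<m$, evaluate all polynomials of degree at most $p$ over $\mathbb F_q$ at $m$ distinct points. Two of them agree in at most $p$ positions, so
$$N_{m/p}\ge q^{p+1}.$$
This also holds for $p\ge m$, where $N_{m/p}=\infty$. By Bertrand's postulate, every interval $(x/2,x]$ with $x\ge2$ contains a prime.

If $K>2L$, take $x=K-1$, such a prime $q$, and $m=L$. This proves (a). It also proves (b) in this case, since $q>(K-1)/2\ge\sqrt{KL}/6$.

If $K\le2L$ and $KL\ge32$, take $x=\sqrt{(K-1)L}/2\ge2$, such a prime $q$, and $m=q$. The embedding uses at most $x^2/(K-1)+x\le L/4+L/\sqrt2<L$ layers. Moreover $q>x/2\ge\sqrt{KL}/6\ge\mu_1/6$, which proves (b).

**Lower bound in (c).** Let $b=\lceil8\alpha/(K-1)\rceil\le\max\{1,32\alpha/K\}$.

If $b\le L$, take $q=(K-1)b\ge8\alpha$ and $m=\lfloor L/b\rfloor\ge L/(2b)$. By the Chernoff bound, a uniform word agrees with a fixed word in at least $m/\alpha$ positions with probability at most $(e\alpha/q)^{m/\alpha}\le e^{-m/\alpha}$. Greedy selection therefore yields at least $e^{m/\alpha}\ge e^{\phi/64}$ words.

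If $b>L$, then $\alpha>KL/16$ and $\phi<16$. The $K$ constant words form a code, so $\ln N_\alpha\ge\ln2>\phi/64$. ∎

### B.7 Proof of Theorem 3 and Corollary 1

Let $p=\min\{\lfloor\tau\rfloor,L\}$. For fixed $\alpha>L/p$ and $\gamma$, Proposition 2(a) gives $N_\alpha=O(K^p)$, and $p<\tau$. Theorem 1 with $\delta=1/T$ then bounds the limit superior by $(1+(1+\gamma)\alpha)\eta_0$. Let $\alpha\downarrow L/p$ and $\gamma\downarrow0$.

For the lower bound, take $\alpha=L/p$, so that $\Delta_0\le1/4$. If $p<L$, then $N_\alpha=\Omega(K^{p+1})$ and $p+1>\tau$. If $p=L$, then $N_\alpha=\infty$. In both cases we can choose $n\le N_\alpha$ with $T/n\to0$, and Theorem 2(a) completes the proof of Theorem 3.

For Corollary 1, the first claim is Theorem 1 with $\alpha=2\mu_1$ and $\gamma=1$, together with Proposition 2(b). For the converse, take $p=2D$, $\alpha=\mu_1/(12D)$ and $\gamma=1/2$. Amplification at most $\mu_1/(24D)$ would imply, by Theorem 2(b) and Proposition 2(b),
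$$G\ge2^{-12}\,6^{-(2D+1)}(KL)^{D+1/2}.$$
This exceeds $(KL)^D$ for large $KL$. ∎

### B.8 Proof of Lemma 5

Fix $\pi=\pi_z$. Let $f^y$ be its value function under $P^y$, and let $\bar{\mathbb E}$ denote expectation under $\pi$ and $P^y$. For a function $u$ on pairs with values in $[0,1]$, define $\psi_u=0$ on the last layer and
$$\psi_u(s)=u(x)+(1-u(x))P^y\psi_u(x),\qquad x=(s,\pi(s)).$$
Unrolling gives
$$\psi_u(s_0)=\bar{\mathbb E}\sum_lu(x_l)\prod_{i<l}(1-u(x_i))=1-\bar{\mathbb E}\prod_l(1-u(x_l)).$$
In particular, $\psi_u(s_0)$ is nondecreasing in $u$, and $\psi_u\in[0,1]$.

**Step 1.** The function $F=f^y+\Lambda\psi_{u_c}$ is at most $\Lambda+1$ and satisfies $F(s)\le r(x)+\Lambda u_c(x)+P^yF(x)$. Backward induction gives $g_c\ge F$. Let $\Psi$ be the maximum of $\psi_{u_c}(s_0)$ over $c=y$ and all patterns $c$ of $z$. It suffices to prove
$$v_z-f^y(s_0)\le\Lambda\Psi.$$

**Step 2.** Let $d=|f_z-f^y|$. Since $f_z\in[0,1]$,
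$$d(s)\le\min\{1,\ u_z(x)+P^yd(x)\}\le2u_z(x)+(1-u_z(x))P^yd(x).$$
The second inequality bounds the minimum by the convex combination with weights $u_z(x)$ and $1-u_z(x)$. Hence
$$d(s_0)\le2\sum_la_l,\qquad a_l=\bar{\mathbb E}\Big[u_z(x_l)\prod_{i<l}(1-u_z(x_i))\Big].$$

**Step 3.** For $\nu\in[0,1]^L$, let $u'=\nu_lu_z$ in layer $l$. Since $u'\le u_z$, we have $\sum_l\nu_la_l\le\psi_{u'}(s_0)$.

If $\nu$ is the indicator of $p$ layers, then $u'=u_c$ for a pattern $c$ of $z$. If $\nu_l=y_l:=y(l,z_l)$, then $u'\le u_y$. Therefore any $p$ of the numbers $a_l$ sum to at most $\Psi$, and $\sum_ly_la_l\le\Psi$. Averaging over the sets of $p$ layers gives
$$\sum_la_l\le L\Psi/p.$$

Next, applying (2) with $y'=z$ gives
$$\sum_l\frac1{y_l+\kappa}\le\langle\nabla\Phi(y),y\rangle+\frac1{10}\le1.1\,KL.$$
Since $\kappa\le1/L$, we also have $\sum_l(y_l+\kappa)a_l\le2\Psi$. The $p$ largest $a_l$ sum to at most $\Psi$, and each of the others is at most $\Psi/p$. Cauchy–Schwarz on the others yields
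$$\sum_la_l\le\Psi+\sqrt{1.1\,KL}\,\sqrt{2\Psi^2/p}\le2.5\,\Psi\sqrt{KL/p}.$$
The two bounds together give $d(s_0)\le5\mu_p\Psi=\Lambda\Psi$. ∎

### B.9 Proof of Lemma 6

*(S1)* is immediate from the acceptance rule and $\mathcal E$.

*(S2).* Fix $\sigma$ and a model $z$ with $\eta(z)\le\zeta$. By (3), every probe has $\langle z,\hat w\rangle\le\eta(z)\le\zeta$. So no cut excludes $z$, and no pattern of $z$ is deleted. If the loop for $\sigma$ ends without acceptance, Lemma 5 gives $v_z<\theta+\sigma$.

It follows that every model with $\sigma\le v_z-\theta<2\sigma$ has
$$\eta(z)>\zeta>(v_z-\theta)/(64\Lambda).$$
These intervals cover all models with $v_z\ge\theta+\Delta$. Hence $B_{64\Lambda}\le\theta+\Delta$.

*(S3).* Let $\pi=\pi_c$. By the choice of $\chi_k$, the distance $\mathrm{TV}(P^k(x),P^y(x))$ is the difference between the means of $\chi_k(x,\cdot)$ under $P^k$ and $P^y$. Adding and subtracting its mean under $P_0$ gives
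$$\mathbb E^\pi\,\mathrm{TV}(P^k(x_l),P^y(x_l))\le w(l,k)+\sum_jy(l,j)w(l,j).$$
Each row of $c$ sums to at most $1$. Therefore $\sum_l\mathbb E^\pi u_c(x_l)\le\langle c,w\rangle+\langle y,w\rangle$. Similarly, the test function $\chi_0$ gives
$$\sum_l\mathbb E^\pi[(P^y-P_0)g_c(x_l)]\le(\Lambda+1)\langle y,w\rangle.$$
Along $\pi$ we have $g_c\le r+\Lambda u_c+P^yg_c$. Telescoping as in Lemma 1,
$$g_c(s_0)-V(\pi)\le\Lambda\big(\langle c,w\rangle+3\langle y,w\rangle\big). \tag{6}$$

Suppose that $16\Lambda L\beta_n<h(\pi)$ and that the probe does not end at $n$.

If $V(\pi)\ge\theta$, then $2\beta_n<\Delta$. The acceptance condition then holds, a contradiction.

If $V(\pi)<\theta$, the absence of a cut or a deletion gives $\langle y,\hat w\rangle\le4\zeta$ and $\langle c,\hat w\rangle\le4\zeta$. By (3) and (6),
$$\sigma+\theta-V(\pi)\le\Lambda(16\zeta+8L\beta_n)<\frac\sigma2+\frac{h(\pi)}2.$$
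This is impossible, because $h(\pi)\le\sigma+\theta-V(\pi)$ and $\theta-V(\pi)>0$.

*(S4).* For each $\sigma$ there are at most $(KL)^p$ deletions. To count cuts, let $y'$ be the center after a cut at $y$, and put
$$\rho(l,k)=\frac{y'(l,k)+\kappa}{y(l,k)+\kappa}.$$
Since $\hat w\le1$,
$$\sum_{l,k}\hat w(l,k)\big(y'(l,k)+\kappa\big)\le2\zeta,\qquad\sum_{l,k}\hat w(l,k)\big(y(l,k)+\kappa\big)>4\zeta.$$
Hence some entry of $\rho$ is below $1/2$.

By (2), $\sum(\rho-1)\le1/10$. The function $\ln\rho-\rho+1$ is nonpositive, and it is at most $\frac12-\ln2$ for $\rho\le1/2$. Thus
$$\Phi(y')-\Phi(y)=\sum(\rho-1)+\sum(\ln\rho-\rho+1)\le\tfrac1{10}+\tfrac12-\ln2<-\tfrac1{11}.$$
The range of $\Phi$ on $\mathcal Y_0$ has length at most $KL\ln(1+1/\kappa)$. So there are at most $11KL\ln(1+1/\kappa)+1$ cuts.

Every completed probe ends in a cut, a deletion or an acceptance. There are $O(\ln^2(2T))$ pairs of a phase and a value of $\sigma$. Therefore $M=\tilde O((KL)^p)$. ∎
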